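\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Resource Leveling: A short proof for the UET\\ two-processor scheduling variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jobs with unit execution time (UET) and unit resource consumption are to be scheduled under precedence constraints and a common deadline, so that the total resource use above a level of two is minimum.
Bendotti, Brunod Indrigo, Chr\'etienne and Escoffier expressed the optimum for every feasible deadline through two matching numbers, and computed an optimal schedule in cubic time.

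This paper gives a short, self-contained proof of their theorem, with the same time bound.
It rests on one exchange argument: a partition of the jobs into antichains can be turned into a schedule without changing the number of classes or the number of singletons.
The order of the time steps can therefore be ignored, and an optimal unordered partition is built directly from a matching.
\end{abstract}

\section{Introduction}

In resource leveling, a project may use more of a resource than its nominal level, but pays for the excess.
The sum of this excess over time is the total overload cost.
For a level of two and unit jobs subject to precedence constraints, a schedule has no overload exactly when it can run on two processors.
Minimizing the overload under a deadline thus extends the classical problem $P2 | prec, p_i = 1 | C_{max}$ to deadlines that two processors cannot meet.

\paragraph{Related works}
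\citet{Fujii1969} showed that the minimum makespan of unit jobs on two processors is the number of jobs minus the size of a maximum matching of independent jobs.
\citet{Coffman1972} reached this makespan by list scheduling.
Recent preprints give polynomial algorithms for three processors \citep{OpenAI2026} and for any fixed number of them \citep{Jansen2026}.
In all these works the capacity is a hard constraint.

The leveling variant with level two was solved by \citet[Theorem~1]{Bendotti2024}, and we know of no other proof than theirs.
It first treats the smallest feasible deadline, by shifting blocks of jobs along augmenting sequences and resolving the crossings between shifts and sequences.
It then raises the deadline one unit at a time.
This second stage requires a separate analysis of augmenting sequences, which isolates a time window and reschedules it with the theorem of \citet{Fujii1969}.
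Much of the work in both stages goes into keeping the schedule feasible while a matching grows.

\paragraph{Contributions}
The present work reproves that theorem in full, including the $O(|J|^3)$ running time for a job set $J$.
The simplification comes from postponing feasibility until the very end.
Lemma~\ref{lemma:ordering} shows that \emph{any} partition of the jobs into antichains yields a schedule of the same length and value.
It then remains to find a good partition, and for this purpose jobs can be moved one at a time with no regard for dates.
One construction covers all deadlines.
There is no induction on the deadline, no augmenting path is followed through a schedule, and the theorem of Fujii et al.\ is obtained as a consequence instead of being used.
The only result taken without proof is a maximum matching algorithm, which is needed for the running time alone.

Several ingredients are known.
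For antichains of at most two jobs, Lemma~\ref{lemma:ordering} is the result of \citet{Fujii1969}.
Its proof below extends the swap of partners between two pairs that underlies their result, using the familiar split of a union of two antichains into a lower and an upper part.
Lemma~\ref{lemma:matching} is the standard alternating path argument \citep{Berge1957,Hopcroft1973}, and Lemma~\ref{lemma:grouping} starts from the partition of \citet{Mirsky1971}.
The upper bounds of Lemma~\ref{lemma:upper}, and the step that detaches one job from an overloaded time step, appear in \citet{Bendotti2024}.
What is added here is the extension of the exchange to antichains of any size, and the direct construction that it permits.

\paragraph{Outline}
Section~\ref{section:problem} states the problem.
Section~\ref{section:main} contains the proof and the resulting algorithm.
Section~\ref{section:conclusion} concludes with a limitation of the method.
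Table~\ref{tab:notations} collects the notations.

\section{Problem description and notations} \label{section:problem}

The model and notations follow \citet{Bendotti2024}.
Let $G = (J, \mathcal{A})$ be an acyclic precedence graph.
If $G$ has a directed path from $i$ to $j \neq i$, we write $i \prec j$ and call $i$ a \emph{predecessor} of $j$ and $j$ a \emph{successor} of $i$.
Two distinct jobs are \emph{independent} if neither precedes the other.
An \emph{antichain} is a set of pairwise independent jobs, and a \emph{chain} is a set totally ordered by $\prec$.
Fix any \emph{critical path} $P$, that is, any chain of maximum size.

A \emph{schedule} gives each job $i$ a starting time $x_i \in \{0, 1, 2, \dots\}$ so that $x_i < x_j$ whenever $i \prec j$.
It is \emph{feasible} for an integer deadline $M$ if its makespan $\max_i (x_i + 1)$ is at most $M$, which requires $M \geq |P|$.
Its \emph{columns} are the nonempty sets of the form $\{i \in J \mid x_i = \tau\}$.
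Problem $L2 | prec, C_{max} \leq M, c_i = 1, p_i = 1 | F$ asks for a feasible schedule that maximizes
\[
F(x) = \sum_{C \text{ column of } x} \min(2, |C|),
\]
or equivalently minimizes the total overload cost $|J| - F(x)$.
The maximum is denoted $F^*(M)$.

The \emph{independence graph} $\widetilde{G}$ has vertex set $J$ and an edge for each pair of independent jobs.
Its edges between $P$ and $J \setminus P$ form the bipartite graph $\widetilde{G}_P$.
The maximum matching sizes of these two graphs are $m^*$ and $m^*_P$ respectively, so $m^*_P \leq m^*$.
Finally, let
\[
\delta = |P| - m^*_P.
\]

\section{A short proof for $L2 | prec, C_{max} \leq M, c_i = 1, p_i = 1 | F$} \label{section:main}

The goal of this section is the formula $F^*(M) = \min(2M - \delta,\, M + m^*,\, |J|)$ for $M \geq |P|$.
The proof works with the following relaxation of a schedule.

\begin{definition}[grouping]
A \emph{grouping} is an unordered partition of $J$ into nonempty antichains, called \emph{groups}.
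A group is \emph{full} if it has at least two jobs.
The \emph{value} of a grouping is its number of groups plus its number of full groups.
\end{definition}

The columns of a schedule $x$ form a grouping of value $F(x)$.
The argument has two steps:
\begin{enumerate}
    \item Turn any grouping into a schedule of the same value, with one time step per group;
    \item Build a grouping with at most $M$ groups whose value meets an upper bound on $F^*(M)$.
\end{enumerate}

\subsection{From a grouping to a schedule}

Groups cannot always be scheduled as they stand.
For two disjoint chains $a \prec b'$ and $a' \prec b$ with no other relation, neither of the groups $\{a, b\}$ and $\{a', b'\}$ can go first.
They can however be exchanged for $\{a, a'\}$ and $\{b, b'\}$.
The same remedy works in general.

\begin{lemma} \label{lemma:ordering}
For every grouping with $g$ groups and value $v$, there is a schedule $x$ of makespan $g$ with $F(x) = v$.
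\end{lemma}

\begin{proof}
We use induction on $g$, the case $g \leq 1$ being trivial.
Call a job a \emph{source} if it has no predecessor in $J$.
If some group contains only sources, schedule it first and apply the induction hypothesis to the remaining jobs and groups.
It suffices to reach this situation without changing $g$ or $v$.

Suppose then that every group containing a source also contains a non-source.
Among all the non-sources in these groups, choose $b$ minimal for $\prec$.
Let $C$ be the group of $b$, and let $a \in C$ be a source.
Choose a source $a' \prec b$.
Its group $C'$ differs from $C$, since $C$ is an antichain, and contains a non-source $b'$.
Split $U = C \cup C'$ into
\[
T = \{j \in U \mid j \text{ is not a source and has no successor in } U\}
\quad \text{and} \quad S = U \setminus T.
\]
As a union of two antichains, $U$ contains no chain of three jobs. Hence
\begin{equation} \label{eq:top}
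\text{every job of $U$ with a predecessor in $U$ belongs to $T$.}
\end{equation}
It follows that:
\begin{itemize}
    \item[-] $S$ is an antichain by \eqref{eq:top}, and $T$ is an antichain by definition.
    \item[-] $|S| \geq 2$, because $a, a' \in S$.
    \item[-] $|T| \geq 2$. Indeed, $b \in T$ by \eqref{eq:top}. If $b' \notin T$, then $b'$ has a successor in $U$. This successor is in $T$ by \eqref{eq:top}, and it is not $b$ by the minimality of $b$.
\end{itemize}
Replace the two full groups $C$ and $C'$ by the two full groups $S$ and $T$.
This \emph{exchange} preserves $g$ and $v$.
Since $T$ has no source, the number of groups containing a source drops by one.
After fewer than $g$ exchanges, some group must therefore contain only sources.
\end{proof}

\subsection{Solution for $M \geq |P|$}

The next two lemmas produce a matching of prescribed size, and then a grouping with a full group for each edge of that matching.

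\begin{lemma} \label{lemma:matching}
Every matching of $\widetilde{G}$ leaves at least $\delta$ jobs of $P$ unmatched.
For every $k \in \{m^*_P, \dots, m^*\}$, some matching of size $k$ leaves exactly $\delta$ jobs of $P$ unmatched.
\end{lemma}

\begin{proof}
No edge of $\widetilde{G}$ joins two jobs of the chain $P$.
The edges of a matching that meet $P$ thus form a matching of $\widetilde{G}_P$, which gives the first claim.

Let $\mu_P$ and $\mu^*$ be maximum matchings of $\widetilde{G}_P$ and $\widetilde{G}$.
Their symmetric difference consists of vertex-disjoint alternating paths and even cycles, so at least $m^* - m^*_P$ of the paths have one more edge in $\mu^*$ than in $\mu_P$.
Switching $\mu_P$ along $k - m^*_P$ such paths gives a matching of size $k$ in which every job matched by $\mu_P$ is still matched.
\end{proof}

\begin{lemma} \label{lemma:grouping}
For every $k \in \{m^*_P, \dots, m^*\}$, there is a grouping with $k + \delta$ groups, at least $k$ of which are full.
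\end{lemma}

\begin{proof}
Let $\mu$ be the matching of size $k$ given by Lemma~\ref{lemma:matching}.
It has $m^*_P$ edges that meet $P$ and $k - m^*_P$ edges that avoid $P$.

Group the jobs by the size of a longest chain ending at them.
This gives $|P|$ antichains, each containing exactly one job of $P$.
For every edge of $\mu$ that avoids $P$, take its two jobs out of their groups and let them form a new group.
There are now $|P| + k - m^*_P = k + \delta$ groups.

Next, as long as some matched job of $P$ is alone in its group, move its partner in $\mu$ into that group.
All groups remain antichains.
The jobs of $P$ and those of the new groups never move, so no group becomes empty.
A job that has joined its partner never moves again, so the process stops.
At that point the $m^*_P$ groups containing a matched job of $P$ are full, and so are the $k - m^*_P$ new groups.
\end{proof}

The corresponding upper bound is a count of columns.

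\begin{lemma} \label{lemma:upper}
For every $M \geq |P|$, $F^*(M) \leq \min(2M - \delta,\, M + m^*,\, |J|)$.
\end{lemma}

\begin{proof}
Let $x$ be a feasible schedule with $g \leq M$ columns, $f$ of which are full, so that $F(x) = g + f$.
Choose two jobs in each full column, including its job of $P$ if it has one.
These pairs form a matching, so $f \leq m^*$.
By Lemma~\ref{lemma:matching}, at least $\delta$ jobs of $P$ are unmatched.
Each of them is alone in its column, so $f \leq g - \delta$.
Hence $F(x) \leq M + m^*$ and $F(x) \leq 2M - \delta$.
The bound $F(x) \leq |J|$ holds by definition.
\end{proof}

\begin{theorem}[\citealp{Bendotti2024}] \label{theorem:main}
For every acyclic precedence graph, every critical path $P$ and every integer $M \geq |P|$, the optimum of $L2 | prec, C_{max} \leq M, c_i = 1, p_i = 1 | F$ is
\begin{equation} \label{eq:main}
F^*(M) = \min(2M - \delta,\, M + m^*,\, |J|).
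\end{equation}
Explicitly,
\[
F^*(M) =
\begin{cases}
2(M - |P|) + |P| + m^*_P & \text{if } |P| \leq M \leq |P| + m^* - m^*_P,\\
M + m^* & \text{if } |P| + m^* - m^*_P \leq M \leq |J| - m^*,\\
|J| & \text{if } M \geq |J| - m^*.
\end{cases}
\]
A schedule attaining this value can be found in $O(|J|^3)$ time.
\end{theorem}

\begin{proof}
Let $k = \min(M - \delta, m^*)$, so that the right-hand side of \eqref{eq:main} is $\min(M + k, |J|)$.
Since $M \geq |P|$, we have $m^*_P \leq k \leq m^*$.
Lemma~\ref{lemma:grouping} gives a grouping with $k + \delta \leq M$ groups, at least $k$ of them full.

While there are fewer than $M$ groups and some group has three or more jobs, detach one of its jobs as a new group.
Full groups stay full.
At the end, either there are $M$ groups and the value is at least $M + k$, or all groups have at most two jobs and the value is $|J|$.
Lemma~\ref{lemma:ordering} turns this grouping into a feasible schedule of the same value.
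Together with Lemma~\ref{lemma:upper}, this proves \eqref{eq:main}.

For the explicit form, note that $2M - \delta \leq M + m^*$ exactly when $M \leq \delta + m^*$, and that $M + m^* \leq |J|$ exactly when $M \leq |J| - m^*$.
The two thresholds come in this order, because Lemma~\ref{lemma:matching} applied to a maximum matching gives $\delta \leq |J| - 2m^*$.
The running time is established in Section~\ref{section:algorithm}.
\end{proof}

\begin{remark}
A schedule runs on two processors if and only if $F(x) = |J|$.
By Theorem~\ref{theorem:main}, the smallest deadline that allows this is $|J| - m^*$, which is the theorem of \citet{Fujii1969}.
\end{remark}

\subsection{Algorithm} \label{section:algorithm}

Algorithm~\ref{alg:main} lists the operations of the proof in the order in which they are performed.

\begin{algorithm}[ht]
\caption{Optimal schedule for a deadline $M \geq |P|$}
\label{alg:main}
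\begin{algorithmic}[1]
    \State Compute $\prec$, a critical path $P$, and maximum matchings of $\widetilde{G}_P$ and $\widetilde{G}$ \label{line:pre}
    \State Build the matching $\mu$ of Lemma~\ref{lemma:matching} for $k = \min(M - \delta, m^*)$ \label{line:first}
    \State Group the jobs by the size of a longest chain ending at them
    \State Make each edge of $\mu$ that avoids $P$ a new group
    \While{a matched job of $P$ is alone in its group}
        \State Move its partner into that group
    \EndWhile
    \While{there are fewer than $M$ groups and one has three or more jobs}
        \State Detach one of its jobs as a new group
    \EndWhile \label{line:last}
    \While{some group is unscheduled} \label{line:order}
        \State Apply the exchange of Lemma~\ref{lemma:ordering} until a group contains only sources
        \State Schedule that group at the next time step and delete its jobs
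    \EndWhile
\end{algorithmic}
\end{algorithm}

The costs are as follows:
\begin{itemize}
    \item[-] Line~\ref{line:pre} takes $O(|J|^3)$ time. It needs a transitive closure, a longest path in an acyclic graph and two maximum matchings. A maximum matching of a graph on $n$ vertices can be computed in $O(n^3)$ time \citep{Gabow1976}.
    \item[-] Lines~\ref{line:first} to~\ref{line:last} take $O(|J|^2)$ time, since each loop runs at most $|J|$ times.
    \item[-] The loop of line~\ref{line:order} has at most $|J|$ iterations, each taking $O(|J|^2)$ time.
    Indeed, an iteration computes the sources once and makes fewer than $|J|$ exchanges.
    An exchange finds $C$ and $C'$ in $O(|J|)$ time, taking for $b$ the first candidate in a fixed topological order.
    It then finds $T$ by comparing each job of $C$ with each job of $C'$.
    No pair is compared in two exchanges of the same iteration: a job put in $T$ takes no further part, and two jobs put in $S$ share a group until one of them is put in a later set $T$.
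\end{itemize}
The total is $O(|J|^3)$, which completes the proof of Theorem~\ref{theorem:main}.

\section{Conclusion} \label{section:conclusion}

For unit jobs and resource level two, requiring the antichains of a partition to follow one another in time costs nothing.
Once this is known, the theorem of \citet{Bendotti2024} follows from one matching and a count of groups.

Lemma~\ref{lemma:ordering} does not carry over to level three.
Take six jobs whose only relations are $a \prec b$, $a \prec c$, $a' \prec b'$ and $a' \prec c'$.
The two antichains $\{a, b', c'\}$ and $\{a', b, c\}$ have no overload at level three, whereas the only schedule of makespan two has columns of sizes two and four.
Higher levels thus call for an argument that keeps track of the order of the columns.

\begin{table}[ht]
\centering
\small
\caption{Table of notations}
\label{tab:notations}
\begin{tabular}{ll}
$J$, $G$, $\prec$ & Jobs, precedence graph and its transitive closure\\
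$P$ & Critical path\\
$x$, $M$ & Schedule and deadline\\
$F$, $F^*$ & Resource use under level two, and its maximum\\
$\widetilde{G}$, $m^*$ & Independence graph and its matching number\\
$\widetilde{G}_P$, $m^*_P$ & Subgraph between $P$ and $J \setminus P$, and its matching number\\
$\delta$ & $|P| - m^*_P$\\
\end{tabular}
\end{table}

\end{document}
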